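\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\numberwithin{equation}{section}

\begin{document}
\title{A zero--infinity law for the Lavrentiev gap of scalar functionals with gradient constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
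\maketitle

\begin{abstract}
Let $F(u)=\int_\Omega L(u,\nabla u)\,dx$, where $\Omega\subset\R^N$ is a bounded Lipschitz open set, $u$ is scalar and $L$ is a Borel function with values in $[0,+\infty]$. Since $L$ may be infinite, prescribing the boundary values can produce the Lavrentiev phenomenon, already for $N=1$. We characterize its occurrence in every dimension. Assume that $L$ is bounded for small gradients, locally in $u$, and that the Lipschitz boundary datum extends with finite energy to an outer collar of $\Omega$. Then either every Lipschitz competitor has infinite energy, or every Sobolev competitor of finite energy is a limit, in norm and in energy, of Lipschitz ones. In both cases such an approximation exists if the boundary condition is weakened to an inequality. For $L=L(\nabla u)$ the same alternative holds with no hypothesis at all. No convexity, continuity or growth is required, and the datum may saturate the constraints. We also show that the known one-dimensional sufficient condition for two end point problems fails in the plane.
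\end{abstract}

\section{Introduction}
\subsubsection*{The state of the art}
This paper deals with the functional
\[F(u)=\int_\Omega L(x,u(x),\nabla u(x))\,dx\]
on the scalar Sobolev functions that agree with a Lipschitz datum $\varphi$ on $\partial\Omega$. The {\em Lagrangian} $L(x,t,\xi)$ is autonomous, or comparable to an autonomous one, and it may take the value $+\infty$. It can thus encode a constraint $\nabla u\in D(u)$, with sets $D(t)$ that are unbounded, non convex and merely measurable in the {\em state} variable $t$. The {\em Lavrentiev phenomenon} occurs when the infimum of $F$ increases if only Lipschitz competitors are allowed.

In {\em dimension one}, Alberti and Serra Cassano \cite{ASC} approximate in energy every trajectory of a Borel Lagrangian $\Lambda(t,\xi)$ by Lipschitz ones, provided that
\begin{equation}\tag{B}
\text{for every $K>0$ there is $\nu>0$ such that $\Lambda$ is bounded on $[-K,K]\times B_\nu$.}
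\end{equation}
Their construction preserves one end point. Mariconda \cite{M} showed that the second end point is a real obstacle. He presents an example, due to Alberti, where (B) holds and no Lipschitz function of finite energy joins the two prescribed values. He then excludes the phenomenon under the additional hypothesis
\begin{equation}\tag{U}
\text{$\Lambda$ is bounded on $U\times B_r$ for every $r>0$,}
\end{equation}
where $U$ is an open subset of the range of the trajectory. On $U$ there is no constraint, so the time lost by slowing down elsewhere can be recovered there. For scalar problems, Cerf and Mariconda \cite{CM} weakened (B) to boundedness along two graphs.

In {\em higher dimension}, the phenomenon was excluded by Bousquet, Mariconda and Treu \cite{BMT} for a class of real valued convex Lagrangians, and by Bousquet \cite{B} for all continuous autonomous Lagrangians that are convex in $\xi$. Later work concerns the dependence on $x$ \cite{BBCLM}, non convex or discontinuous real valued Lagrangians \cite{Be,BH}, and approximation by bounded functions \cite{BMT26}. Bertin and Treu \cite{BT} admit the value $+\infty$ for superlinear $L=L(\xi)$, but their hypotheses force the convex envelope of $L$ to be finite everywhere. Convex integrands with true constraints, independent of the state, are studied in \cite{CDA,KRS} for special boundary data or for data that leave some room in the constraint. These are all sufficient conditions, set in classes where the obstruction of Alberti's example is absent.

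\subsubsection*{The main results}
We work in a class where the obstruction is present, and address three questions that arise from \cite{M}.
\begin{enumerate}
\item Under (B), what is a necessary and sufficient condition for the phenomenon in the Dirichlet problem?
\item What replaces the one end point problem when $N\ge2$?
\item Is (U) still sufficient when $N\ge 2$?
\end{enumerate}
Theorem~\ref{thm:main} answers the first two. It assumes a weak form of (B), and that $\varphi$ has finite energy on an outer collar of $\Omega$. Under (B) the latter is no restriction for locally constant data, in particular for $N=1$. We prove that there is never a gap for the {\em one-sided} conditions $u\le\varphi$ or $u\ge\varphi$ on $\partial\Omega$. For the Dirichlet condition,
\begin{quote}
{\em a single Lipschitz competitor of finite energy excludes the gap at every Sobolev competitor.}
\end{quote}
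This competitor need not be close to the function that is approximated, and it may saturate the constraint everywhere. Hence the difference between the Lipschitz and the Sobolev infimum is either $0$ or $+\infty$: the mechanism of Alberti's example is the only possible one.

Theorem~\ref{thm:free} gives the same law for {\em every} Borel function $L(\xi)$ with values in $[0,+\infty]$ and every Lipschitz datum. Both alternatives occur, even for the Dirichlet integral on a disc with one linear constraint (Example~\ref{ex:disc}). For convex constraints on convex domains, an explicit inequality on $\varphi$ decides between them (Corollary~\ref{cor:explicit}).

The answer to Question 3, for data with two values, is positive if some competitor is continuous and negative in general (Corollary~\ref{cor:U} and Example~\ref{ex:U}). Finally, the law fails for state dependent Lagrangians if (B) is dropped (Example~\ref{ex:finite}). We do not know whether the collar hypothesis can be removed for such Lagrangians.

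\subsubsection*{A word on the proof}
Since the constraint may be saturated, functions cannot be glued by cut-offs. We glue them only by maxima and minima. If $u_h^-,u_h^+$ approximate $u$ with $u_h^-\le\varphi\le u_h^+$ on $\partial\Omega$, and $w$ is a Lipschitz competitor, the median of $u_h^-,w,u_h^+$ has the right boundary values and still approximates $u$.

The main task is therefore to push an approximation below $\varphi$ without subtracting a constant, which would change the state. As in \cite{B,BBCLM}, we mollify the characteristic function of the epigraph of $u$ in the variable $x$ and select a level set. We add a term that plays the role of the time change of \cite{ASC}. We then take the minimum over horizontal translations by a fixed multiple of the mollification radius. This preserves the convexified constraint, and it leaves enough room to insert a cone of small slope at each boundary point.

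To return to the original constraint we use the pyramids of Cellina and Friesecke \cite{C,Fr}, as is done in \cite{BT}. Here their faces are reparametrized at the levels where they are not admissible.

\section{Notation and basic assumptions}
\subsection{Basic Assumptions}
\begin{basicass}
Throughout the paper:
\begin{itemize}
\item $N\ge1$, $1\le p<+\infty$, $\Omega\subset\R^N$ is a bounded Lipschitz open set, and $\varphi:\R^N\to\R$ is Lipschitz;
\item $L:\Ob\times\R\times\R^N\to[0,+\infty]$ is Borel, and each function $L(\cdot,t,\xi)$ is either finite and continuous or identically $+\infty$;
\item there is $\kappa>0$ such that, for all $x,x'\in\Ob$ and all $(t,\xi)$,
\[L(x,t,\xi)\le\kappa\big(1+|t|^p+|\xi|^p+L(x',t,\xi)\big).\]
\end{itemize}
\end{basicass}
Every autonomous Borel Lagrangian satisfies these assumptions. So does its product with a Borel weight $\Psi(x,t)$ that is continuous in $x$ and lies between two positive constants. We fix $x_*\in\Ob$ and set
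\[\Lambda(t,\xi):=L(x_*,t,\xi),\qquad G(t,\xi):=1+|t|^p+|\xi|^p+\Lambda(t,\xi).\]
The {\em effective domain} $\Dom\Lambda$ is the set where $\Lambda$ is finite.

\subsection{Notation}
\begin{itemize}
\item $B_r(x)$ is the closed ball, $B_r=B_r(0)$, $|A|$ is the Lebesgue measure of $A$, $\chi_A$ is its characteristic function and $\co A$ is its convex hull.
\item For $S\subset\R\times\R^N$ we put $S_t:=\{\xi:(t,\xi)\in S\}$.
\item $jv:=(v,\nabla v)$ and $f[v](x):=f(x,v(x),\nabla v(x))$. For $v\in W^{1,p}(\Omega)$, we have $F(v)<+\infty$ if and only if $G[v]\in L^1(\Omega)$.
\item $f^{**}$ is the lower semicontinuous convex envelope of $f$ in $\xi$.
\item $\med(a,b,c)$ is the middle one of three real numbers.
\item $W^{1,p}_\varphi:=\varphi+W^{1,p}_0(\Omega)$ and $\Lip_\varphi:=\{v\in\Lip(\Ob):v=\varphi\text{ on }\partial\Omega\}$.
\end{itemize}
We often use the following property of a Sobolev function $v$:
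\begin{equation}\label{null}
Z\subset\R,\ |Z|=0\quad\Longrightarrow\quad\nabla v=0\text{ a.e. on }\{v\in Z\}.
\end{equation}

\subsection{Lavrentiev gap and Lavrentiev phenomenon}
We consider the Dirichlet problem
\begin{equation}\tag{$\mathcal P_\varphi$}
\text{Minimize }\{F(u):u\in W^{1,p}_\varphi\}.
\end{equation}
\begin{definition}
Let $F(u)<+\infty$. A sequence $(u_h)_h$ converges to $u$ {\bf in energy} if $u_h\to u$ in $W^{1,p}(\Omega)$ and $L[u_h]\to L[u]$ in $L^1(\Omega)$. There is {\bf no Lavrentiev gap at $u$} for $(\mathcal P_\varphi)$ if some sequence in $\Lip_\varphi$ converges to $u$ in energy. The {\bf Lavrentiev phenomenon} occurs if $\inf_{W^{1,p}_\varphi}F<\inf_{\Lip_\varphi}F$.
\end{definition}

\subsection{Conditions (B$^{\rm co}$) and (E$_\varphi$)}
\begin{itemize}[leftmargin=4em]
\item[(B$^{\rm co}$)] For every $K>0$ there are $\nu\in\,]0,1]$ and a compact set $S\subset\R\times\R^N$ such that $\Lambda$ is bounded on $S$ and $B_{2\nu}\subset\co S_t$ whenever $|t|\le K$.
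\item[(E$_\varphi$)] There is a bounded open set $\Omega'\supset\Ob$ such that $\Lambda[\varphi]\in L^1(\Omega'\setminus\Omega)$.
\end{itemize}
\begin{remark}
Condition (B) implies (B$^{\rm co}$). The latter also admits constraints such as $|\nabla u|=1$. For $N=1$ it holds if $\Lambda$ is locally bounded along the graphs of a positive and of a negative continuous function, as in \cite{CM}.

Condition (E$_\varphi$) says nothing about $\varphi$ inside $\Omega$, and we may choose any Lipschitz extension of the boundary values in order to check it. Under (B) it can always be met if $\varphi$ is locally constant on $\partial\Omega$.
\end{remark}

\section{Occurrence and non-occurrence of the Lavrentiev gap for $(\mathcal P_\varphi)$}
\subsection{Characterization of the gap}
The criterion is the following condition, which is clearly necessary for the absence of a gap.
\begin{itemize}[leftmargin=4em]
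\item[(L$_\varphi$)] There is $w\in\Lip_\varphi$ with $F(w)<+\infty$.
\end{itemize}

\begin{theorem}[\textbf{One-sided and Dirichlet conditions}]\label{thm:main}
Assume (B$^{\rm co}$) and (E$_\varphi$). Let $u\in W^{1,p}_\varphi$ be such that $F(u)<+\infty$. Then:
\begin{enumerate}
\item There are two sequences $(u_h^-)_h$, $(u_h^+)_h$ in $\Lip(\Ob)$ that converge to $u$ in energy and satisfy
\[u_h^-\le\varphi\le u_h^+\quad\text{on }\partial\Omega.\]
If $u\in C(\Ob)$, the convergence can also be taken uniform.
\item There is no Lavrentiev gap at $u$ for $(\mathcal P_\varphi)$ if and only if (L$_\varphi$) holds.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{State independent Lagrangians}]\label{thm:free}
If $L=L(x,\xi)$ does not depend on $t$, Claim 2 of Theorem~\ref{thm:main} holds under the Basic Assumptions alone.
\end{theorem}

\begin{remark}
The function $u$ need not be bounded. If $\Omega=\,]a,b[$ and (B) holds, the functions $\med(u_h^-,\varphi(a),u_h^+)$ take the value $\varphi(a)$ at $a$ and converge to $u$ in energy, by Lemma~\ref{lem:lattice}. In this sense Claim 1 extends the scalar one end point theorem of \cite{ASC}.
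\end{remark}

\subsection{Examples}
\begin{example}[The Dirichlet integral with a linear constraint]\label{ex:disc}
Let $p=2$, let $\Omega\subset\R^2$ be the disc $\{|x|^2<2x_2\}$, and set
\[L(\xi):=\begin{cases}|\xi|^2&\text{if }\xi_1\le1,\\+\infty&\text{otherwise,}\end{cases}\qquad\varphi(x):=x_1+|x|.\]
The function $u:=x_1+\sqrt{2x_2}$ belongs to $W^{1,2}_\varphi$ and has finite energy. If $z$ is another such function, $\partial_1(z-u)$ is nonpositive and has zero integral. It therefore vanishes, and $z=u$. Since $u$ is not Lipschitz, the phenomenon occurs.
\end{example}

\begin{example}[Condition (U) is not sufficient in the plane]\label{ex:U}
Let $p<3/2$, $e:=(1,0)$ and $\Omega:=\{x\in\R^2:|x|<4,\ |x-e|>1\}$. Let $\varphi=0$ near the inner circle and $\varphi=3$ near the outer one, and set
\[L(t,\xi):=\begin{cases}0&\text{if }|\xi|\le1\text{ or }1\le t\le2,\\+\infty&\text{otherwise.}\end{cases}\]
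This Lagrangian is lower semicontinuous and convex in $\xi$. Conditions (B), (E$_\varphi$) and (U) hold, the last with $U=\,]1,2[$. Put $d_0:=|x-e|-2$, $d_1:=3-|x|$, and
\[u:=\begin{cases}1+d_0&\text{where }d_0\le0,\\2-d_1&\text{where }d_1\le0,\\1+d_0/(d_0+d_1)&\text{elsewhere.}\end{cases}\]
The function $u$ is bounded, and it is locally Lipschitz away from the point $3e$. In the third region $|\nabla u|\le1/(d_0+d_1)$. Near $3e$, both $d_0+d_1$ and the width of that region are comparable to $x_2^2$. Hence $u\in W^{1,p}_\varphi$, and $F(u)=0$.

Suppose that $w\in\Lip_\varphi$ has finite energy. The gradients of $\min(w,1)$ and $\max(w,2)$ then have norm at most $1$. For $0<s<1$ this gives $w((2+s)e)\le s$ and $w((4-s)e)\ge3-s$. Letting $s\to1$ we get $2\le w(3e)\le1$, which is absurd. So the phenomenon occurs.
\end{example}

\begin{example}[A finite gap when (B$^{\rm co}$) fails]\label{ex:finite}
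Let $p<2$, $\Omega=\,]0,1[$ and $\varphi=0$. Let $L(t,\xi)$ be equal to $1$ if $t\le0$, to $0$ if $t>0$ and $t|\xi|\ge1$, and to $+\infty$ otherwise. The function $\sqrt{2\min(x,1-x)}$ has zero energy. If $w\in\Lip_\varphi$ is positive somewhere, the open set $\{0<w<1/\|w'\|_\infty\}$ is nonempty and $F(w)=+\infty$. Hence $\inf_{\Lip_\varphi}F=1$.
\end{example}

\subsection{Characterization of the phenomenon}
\begin{corollary}[\textbf{Zero--infinity law}]\label{cor:law}
Assume either (B$^{\rm co}$) and (E$_\varphi$), or that $L$ does not depend on $t$. Then
\[\inf_{\Lip_\varphi}F=\inf_{W^{1,p}_\varphi}F\qquad\text{or}\qquad\inf_{\Lip_\varphi}F=+\infty.\]
\end{corollary}
\begin{proof}
If the Lipschitz infimum is finite, (L$_\varphi$) holds. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:free} along a minimizing sequence.
\end{proof}

\begin{remark}
Under (B$^{\rm co}$) the phenomenon is thus excluded whenever $\varphi$ itself has finite energy in a neighbourhood of $\Ob$. Notice also that, if $\Lambda$ is bounded on the bounded subsets of $\Dom\Lambda$, Condition (L$_\varphi$) depends on the constraint only, and not on the finite values of $L$.
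\end{remark}

In the next two corollaries (L$_\varphi$) is checked on the data.

\begin{corollary}\label{cor:explicit}
Let $L=L(x,\xi)$, write $\Dom\Lambda=\R\times D$, and assume that $\inf(\mathcal P_\varphi)<+\infty$.
\begin{enumerate}
\item Let $\Omega$ be convex, $D$ closed and convex, and $\Lambda$ bounded on bounded subsets of $D$. The phenomenon does not occur if and only if there is $R>0$ such that
\[\varphi(b)-\varphi(a)\le\sigma_R(b-a):=\sup_{\xi\in D\cap B_R}\xi\cdot(b-a)\qquad\forall a,b\in\partial\Omega.\]
\item If $\co D=\R^N$, the phenomenon does not occur.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Here (L$_\varphi$) means that some $w\in\Lip_\varphi$ satisfies $\nabla w\in D\cap B_R$ a.e., for some $R$. This inclusion is equivalent to $w(x)-w(x')\le\sigma_R(x-x')$ on $\Ob\times\Ob$, which proves necessity. For sufficiency take $w(x):=\min_{a\in\partial\Omega}(\varphi(a)+\sigma_R(x-a))$.

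2. Choose a finite set $D_0\subset D$ whose convex hull contains a ball $B_{2\nu}$ with $\nu>\|\nabla\varphi\|_\infty$, and $K>\max_{\Ob}|\varphi|$. Apply Lemma~\ref{lem:relax} below to $v=\varphi$, with $\ell=0$ on $[-K,K]\times D_0$ and $\ell=+\infty$ elsewhere. We obtain $w\in\Lip_\varphi$ with $\nabla w\in D_0$ a.e.
\end{proof}

\begin{corollary}\label{cor:U}
Let $\varphi$ take only two values $X<Y$ on $\partial\Omega$. Assume (B), and (U) for a nonempty open set $U\subset\,]X,Y[$. If some $u\in W^{1,p}_\varphi\cap C(\Ob)$ has finite energy, the phenomenon does not occur. In particular it does not occur when $p>N$.
\end{corollary}
\begin{proof}
We may assume that $\varphi$ is locally constant near $\partial\Omega$, so that (E$_\varphi$) holds. Fix $\alpha<\beta$ with $[\alpha,\beta]\subset U$. Claim 1 of Theorem~\ref{thm:main} gives one-sided approximations $u^\pm$ of finite energy with $\|u^\pm-u\|_\infty<(\beta-\alpha)/2$. The compact sets $A^-:=\{u^-\le\alpha\}$ and $A^+:=\{u^+\ge\beta\}$ are disjoint. Let $\theta:\Ob\to[0,1]$ be Lipschitz, equal to $0$ on $A^-$ and to $1$ on $A^+$, and put
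\[w:=\med(X,u^-,\alpha)+(\beta-\alpha)\theta+\med(\beta,u^+,Y)-\beta.\]
Then $w=\max(u^-,X)$ on $A^-$, $w=\min(u^+,Y)$ on $A^+$, and $w\in[\alpha,\beta]$ elsewhere. Hence $w\in\Lip_\varphi$ and $F(w)<+\infty$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and \ref{thm:free}}
\subsection{Two lemmas}
\begin{lemma}\label{lem:lattice}
If $a_h\to a$ and $b_h\to b$ in energy, then $\max(a_h,b_h)\to\max(a,b)$ in energy. The same holds for minima, and hence for medians.
\end{lemma}
\begin{proof}
Put $Y[v]:=(jv,L[v])$. We have $Y[\max(a_h,b_h)]=Y[a_h]$ a.e.\ on $\{a_h\ge b_h\}$, and $Y[\max(a,b)]=Y[a]$ a.e.\ on $\{a\ge b\}$. The measure of $\{a_h\ge b_h,\ a<b\}$ tends to $0$, so this set is negligible in the limit, by equi-integrability. The set $\{a_h<b_h\}$ is treated in the same way.
\end{proof}

The second lemma is a relaxation result that needs no continuity in the state variable. Let $\mathcal K\subset\R\times\R^N$ be compact and let
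\begin{equation}\label{ell}
\ell(x,t,\xi)=\ell_0(t,\xi)+\ell_1(x,t,\xi).
\end{equation}
Here $\ell_1\ge0$ is Lipschitz, while $\ell_0\ge0$ is lower semicontinuous, bounded on $\mathcal K$ and equal to $+\infty$ outside $\mathcal K$. We denote by $\mathcal U_t$ the interior of $\co\mathcal K_t$. By Carath\'eodory's theorem and compactness, $\ell^{**}(x,t,\xi)$ is the minimum of $\sum\lambda_i\ell(x,t,\xi_i)$ over the convex combinations $\xi=\sum\lambda_i\xi_i$ of $N+2$ points. It is lower semicontinuous in $(x,t,\xi)$, and it is Lipschitz in $x$ where it is finite.

\begin{lemma}\label{lem:relax}
There is a Borel null set $Z\subset\R$, depending only on $\ell$, with the following property. Let $I$ be an open interval and $\nu,M>0$ be such that $\ell^{**}\le M$ on $\Ob\times I\times B_{2\nu}$. Set
\[\bar\ell(x,t,\xi):=\begin{cases}\ell^{**}(x,t,\xi)&\text{if }t\notin Z,\\\min(\ell(x,t,\xi),M)&\text{if }t\in Z.\end{cases}\]
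Let $O\subset\Omega$ be open, and let $v\in\Lip(\Ob)$ satisfy
\begin{equation}\label{strict}
v(\Ob)\subset I,\qquad\nabla v(x)\in\mathcal U_{v(x)}\ \text{ for a.e. }x\in O.
\end{equation}
Then for every $\eta>0$ there is $\hat v\in\Lip(\Ob)$ such that $\hat v=v$ on $\Ob\setminus O$, $\|\hat v-v\|_\infty\le\eta$ and
\[\int_O\ell[\hat v]\,dx\le\int_O\bar\ell[v]\,dx+\eta.\]
\end{lemma}

\begin{proof}
{\em i) The set $Z$.} For $k\ge1$ let
\[\ell^{(k)}(x,t,\xi):=\ell_1(x,t,\xi)+\inf_{\omega\in\mathcal K}\big(\ell_0(\omega)+k|(t,\xi)-\omega|\big),\qquad f_k:=\max(\ell^{**},\ell^{(k)}).\]
The functions $\ell^{(k)}$ are continuous and increase to $\ell$. Consider the countably many Borel sets
\begin{equation}\label{sets}
\{t\in\R:\ \xi\in\mathcal U_t,\ f_k(x,t,\xi)\le c\ \text{ for all }x\in Q\},
\end{equation}
where $k\ge 1$, $\xi\in\mathbb Q^N$, $c\in\mathbb Q$, and $Q\subset\Omega$ is an open ball with rational centre and radius. Let $Z$ be a Borel null set such that each of these sets has density one at each of its points outside $Z$. Put $\bar f_k:=f_k$ for $t\notin Z$ and $\bar f_k:=\ell$ for $t\in Z$.

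We call $v$ {\em admissible} if it satisfies \eqref{strict} and $\ell[v]\le M$ a.e.\ on $O\cap\{v\in Z\}$. In that case, a.e.\ in $O$,
\begin{equation}\label{order}
\max\big(\bar\ell[v],\ell^{(k)}[v]\big)\le\bar f_k[v]\le D_k,
\end{equation}
with $D_k$ independent of $v$. Notice that $B_\nu\subset\mathcal U_t$ for all $t\in I$.

\smallskip
{\em ii) Local replacements.} Let $v$ be differentiable at $x_0\in O$. Let $\gamma$ be convex, positively $1$-homogeneous and positive outside the origin. Suppose that some Lipschitz functions $P_\varrho$ satisfy, as $\varrho\to0^+$,
\begin{equation}\label{bump}
P_\varrho(x)-v(x)=\varrho-\gamma(x-x_0)+o(\varrho)\quad\text{uniformly on }\{\gamma(x-x_0)\le2\varrho\}.
\end{equation}
For small $\varrho$ the set
\[V_\varrho:=\{x:\gamma(x-x_0)\le2\varrho,\ P_\varrho(x)\ge v(x)\}\]
is a compact subset of $O$ that contains $\{\gamma(x-x_0)\le\varrho/2\}$. The function $(P_\varrho-v)\chi_{V_\varrho}$ is Lipschitz on $\R^N$, with values in $[0,2\varrho]$. The sets $V_\varrho$ shrink regularly to $x_0$, so Vitali's covering theorem \cite[Ch.~IV, \S3]{S} applies to families of such sets.

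All the functions used below have their gradients in one fixed ball. Replacing $v$ by $P_\varrho$ on each of countably many disjoint sets $V_\varrho$ therefore adds to $v$ a function that vanishes outside $O$ and has a uniformly bounded Lipschitz constant on $\R^N$.

\smallskip
{\em iii) Reduction to an admissible function.} Let
\[E_0:=\{x\in O:v(x)\in Z,\ \ell[v](x)>M\}.\]
By \eqref{null}, $\nabla v(x_0)=0$ for a.e.\ $x_0\in E_0$. At such a point $P_\varrho(x):=v(x_0)+\varrho-\nu|x-x_0|$ satisfies \eqref{bump}. Cover almost all of $E_0$ by small disjoint sets $V_\varrho$ contained in an open set $O_0\supset E_0$, and perform the replacements.

On these sets the new function $v_0$ has $|\nabla v_0|=\nu$ a.e. Hence $v_0\notin Z$ and $\bar\ell[v_0]\le M$ a.e.\ there, whereas $\bar\ell[v]=M$ on $E_0$. Thus $v_0$ is admissible and
\[\int_O\bar\ell[v_0]\le\int_O\bar\ell[v]+M|O_0\setminus E_0|.\]
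Both the last term and $\|v_0-v\|_\infty$ can be made smaller than $\eta/2$.

\smallskip
{\em iv) Claim. If $v$ is admissible, $k\ge1$ and $\theta>0$, there is an admissible $v'$, obtained by replacements and uniformly as close to $v$ as we wish, such that}
\begin{equation}\label{onestep}
\int_O\bar f_k[v']\le\int_O\bar\ell[v]+(2|O|+1)\theta.
\end{equation}
We have $\bar f_k[v]=\bar\ell[v]$ a.e.\ on $O\cap\{v\in Z\}$. Let $E$ be the set of the points $x_0\in O$ such that $t_0:=v(x_0)\notin Z$, $v$ is differentiable at $x_0$, $\xi_0:=\nabla v(x_0)\in\mathcal U_{t_0}$, and $x_0$ is a Lebesgue point of $\nabla v$ and of $\bar\ell[v]$. It contains almost all of $O\cap\{v\notin Z\}$. Fix $x_0\in E$.

We first find affinely independent, nonzero, rational vectors $\xi_1,\dots,\xi_{N+1}\in\mathcal U_{t_0}$ and weights $\lambda_i>0$ with sum $1$ such that
\begin{equation}\label{simplex}
\xi_0=\sum\lambda_i\xi_i,\qquad\sum\lambda_if_k(x_0,t_0,\xi_i)<\ell^{**}(x_0,t_0,\xi_0)+\theta.
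\end{equation}
Start from an optimal combination for $\ell^{**}(x_0,t_0,\xi_0)$ and move its points slightly towards $\xi_0$. They enter $\mathcal U_{t_0}$, and \eqref{simplex} holds because $\ell^{**}$ is convex and $\ell^{(k)}$ is continuous. As long as the points are affinely dependent, one of them can be eliminated by varying the weights, without increasing the sum. Next complete them to $N+1$ independent points by adding points of small weight, and translate all of them slightly to restore the barycentre. Finally perturb them to nonzero rational points. The last two operations preserve \eqref{simplex}, since $f_k(x_0,t_0,\cdot)$ is continuous on $\mathcal U_{t_0}$.

Choose rational numbers $c_i>f_k(x_0,t_0,\xi_i)$ with $\sum\lambda_ic_i<\ell^{**}(x_0,t_0,\xi_0)+\theta$. For a small rational ball $Q\ni x_0$, the sets $A_i$ given by \eqref{sets} for $(k,\xi_i,c_i,Q)$ contain $t_0$, and so have density one at $t_0$. Take $m\ge1$ with $|\xi_i|\le m\nu$ for all $i$. Let $h_i$ be the inverse of the bi-Lipschitz map
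\[t\mapsto\int_{t_0}^t\big(\chi_{A_i}+m\chi_{\R\setminus A_i}\big).\]
Then $h_i(s)=t_0+s+o(s)$ as $s\to0$. Therefore
\[P_\varrho(x):=\min_ih_i\big(\varrho+\xi_i\cdot(x-x_0)\big)\]
satisfies \eqref{bump} with $\gamma(z):=\max_i(\xi_0-\xi_i)\cdot z$.

Up to a null set, $V_\varrho$ splits into sets $V^1,\dots,V^{N+1}$ and a remainder. On $V^i$ we have $P_\varrho\in A_i$ and $\nabla P_\varrho=\xi_i$. On the remainder, whose measure is $o(\varrho^N)$, $\nabla P_\varrho$ is one of the vectors $\xi_i/m\in B_\nu$. In all cases, for small $\varrho$, the gradient is nonzero and belongs to $\mathcal U_{P_\varrho}$. In particular $P_\varrho\notin Z$ a.e.

Since $(P_\varrho-v)\chi_{V_\varrho}$ is Lipschitz with compact support,
\[\sum|V^i|\,\xi_i+o(\varrho^N)=\int_{V_\varrho}\nabla P_\varrho=\int_{V_\varrho}\nabla v=|V_\varrho|\,\xi_0+o(\varrho^N).\]
Affine independence gives $|V^i|/|V_\varrho|\to\lambda_i$. Hence, for small $\varrho$,
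\[\int_{V_\varrho}\bar f_k[P_\varrho]\le|V_\varrho|\Big(\sum\lambda_ic_i+o(1)\Big)\le\int_{V_\varrho}\bar\ell[v]+2\theta|V_\varrho|.\]
By Vitali's theorem, finitely many disjoint such sets cover $E$ up to a set of measure at most $\theta/D_k$. The corresponding replacements give \eqref{onestep}.

\smallskip
{\em v) Iteration.} Starting from $v_0$, apply the Claim successively for $k=1,2,\dots$ with summable errors. By \eqref{order} we obtain admissible functions $v_k$ with $\|v_k-v\|_\infty\le\eta$ and
\[\int_O\bar f_k[v_k]\le\int_O\bar\ell[v]+\eta.\]
The functions $d_k:=v_k-v$, extended by zero, are equi-Lipschitz on $\R^N$. We force their gradients to converge by the device of M\"uller and \v Sver\'ak \cite{MS}. Once $v_k$ is built, choose a mollifier $\rho_k$ of radius at most $1/k$ with $\|\nabla d_k-\rho_k*\nabla d_k\|_1\le1/k$. Take the later perturbations so small that
\[(1+\|\nabla\rho_k\|_1)\,\|d_n-d_k\|_\infty\le1/k\qquad\text{for all }n>k.\]
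Then $d_k$ converges uniformly to a Lipschitz function $d$, and
\[\|\nabla d_k-\nabla d\|_1\le\frac{1+|O|}k+\|\rho_k*\nabla d-\nabla d\|_1\to0.\]
Let $\hat v:=v+d$. For every $n$, dominated convergence and \eqref{order} give
\[\int_O\ell^{(n)}[\hat v]=\lim_k\int_O\ell^{(n)}[v_k]\le\int_O\bar\ell[v]+\eta.\]
We conclude by letting $n\to\infty$.
\end{proof}

\subsection{The one-sided approximation}
In this subsection we assume (B$^{\rm co}$) and fix $u\in W^{1,p}_\varphi$ with $F(u)<+\infty$. We extend $u$ by $\varphi$ outside $\Omega$ and use Borel representatives of $u$ and $\nabla u$. Two cases are treated together.
\begin{itemize}[leftmargin=5em]
\item[Case A.] (E$_\varphi$) holds with the set $\Omega'$, and $\Omega^*:=\Omega'$.
\item[Case B.] $\Omega'$ is any bounded open neighbourhood of $\Ob$, and $\Omega^*:=\Omega$.
\end{itemize}
In both cases $u\in W^{1,p}(\Omega')$ and $G[u]\in L^1(\Omega^*)$.

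A compact set $J\subset\Dom\Lambda$ is called {\em regular} if $L$ is continuous on $\Ob\times J$. The union of two regular sets is regular. We put
\[\mathcal T(J):=\int_{\Omega^*\cap\{ju\notin J\}}G[u]\,dx.\]
The map $(t,\xi)\mapsto L(\cdot,t,\xi)$ is Borel from $\Dom\Lambda$ into the separable space $C(\Ob)$. Lusin's theorem, applied to the image under $ju$ of the measure $G[u]\chi_{\Omega^*}dx$, shows that there are regular sets with $\mathcal T(J)$ arbitrarily small.

\begin{proposition}\label{prop}
There is a constant $C$ with the following property. For every regular $J$, every $k\ge1$ and every $\eta>0$ there are $v\in\Lip(\Ob)$ and an open set $O\subset\Omega$ such that
\begin{equation}\label{key}
\int_{O\cap\{jv\notin J\}}G[v]\,dx+k\int_O|jv-ju|\,dx\le C\,(\mathcal T(J)+\eta).
\end{equation}
Moreover:
\begin{itemize}
\item in Case A, $O=\Omega$, $v\le\varphi$ on $\partial\Omega$, and $\|v-u\|_\infty\le2\eta$ if $u\in C(\Ob)$;
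\item in Case B, $|\Omega\setminus O|\le\eta$, $|v-\varphi|\le\eta$ on $\Omega\setminus O$, and $v\le\varphi+\eta$ on $\partial\Omega$.
\end{itemize}
\end{proposition}

\begin{proof}
The letter $C$ denotes constants that do not depend on $J,k,\eta$.

\smallskip
{\em i) Choice of the scales.} Let $\lambda$ be a Lipschitz constant of $\varphi$. Let $\nu_0,S^0$ be given by (B$^{\rm co}$) for $K_0:=1+\max_{\partial\Omega}|\varphi|$. Choose a Lipschitz map $g:\R^N\to\R\times\R^N$ with $k\int_{\Omega'}|ju-g|\le\eta$, and put
\[\ell_1(x,t,\xi):=k|(t,\xi)-g(x)|,\qquad M_0:=\sup_{S^0}G+\max_{\Ob\times S^0}\ell_1.\]
For $\eps>0$ let $\rho$ be the standard mollifier supported in $B_\eps$, and set
\[r:=(1+\lambda/\nu_0)\eps,\qquad\Sigma:=\{x\in\Omega:\dist(x,\partial\Omega)\le r+\eps\}.\]
The number $\|\rho\|_\infty|B_{r+\eps}|$ does not depend on $\eps$. Since $\Omega$ is Lipschitz, there is $c\in\,]0,1[$, depending only on $\Omega$, such that for small $\eps$
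\begin{equation}\label{density}
\int_{\R^N\setminus\Omega}\rho(b-y)\,dy\ge c\qquad\forall b\in\partial\Omega.
\end{equation}
We fix $\eps$ so small that, in addition, $r\le1$, $\Ob+B_{r+\eps}\subset\Omega'$ and
\begin{equation}\label{eps}
(\lambda+k\Lip(g))(r+\eps)\le\eta,\qquad M_0|\Sigma|\le\eta.
\end{equation}
If $u\in C(\Ob)$, we also require the oscillation of $u$ on $B_{r+\eps}(x)$ to be at most $\eta$ for every $x\in\Ob$.

\smallskip
{\em ii) A parametrization of the levels.} The distribution of $u$ may have a singular part, so we change the level variable. Let
\[T(\tau):=\min\Big\{t\in\R:\ t+\int_{\Omega'\cap\{u\le t\}}(1+|\nabla u|)\,dy\ge\tau\Big\}.\]
The map $T:\R\to\R$ is nondecreasing, onto and $1$-Lipschitz. The image of $d\tau$ under $T$ is the sum of $dt$ and of the image of $(1+|\nabla u|)\chi_{\Omega'}dy$ under $u$. By the disintegration theorem there is a measurable family of positive measures $\mu_\tau$, concentrated on $\Omega'\cap\{u=T(\tau)\}$, such that
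\begin{equation}\label{dis}
\chi_{\Omega'}\,dy=\int_\R\mu_\tau\,d\tau,\qquad\int(1+|\nabla u|)\,d\mu_\tau\le1.
\end{equation}
Define
\[H(x,\tau):=\int_{-\infty}^\tau(\rho*\mu_\sigma)(x)\,d\sigma\qquad(x\in\R^N,\ \tau\in\R).\]
This function is Lipschitz, smooth in $x$ and nondecreasing in $\tau$. For $x\in\Ob+B_r$,
\begin{equation}\label{sandwich}
\rho*\chi_{\{u<T(\tau)\}}(x)\le H(x,\tau)\le\rho*\chi_{\{u\le T(\tau)\}}(x).
\end{equation}
We claim that for a.e.\ $\tau$, simultaneously for all $x\in\Ob+B_r$,
\begin{equation}\label{der}
\partial_\tau H(x,\tau)=\rho*\mu_\tau(x),\qquad T'(\tau)\nabla_xH(x,\tau)=-\rho*(\nabla u\,\mu_\tau)(x).
\end{equation}
By \eqref{dis}, the right-hand sides, $\nabla_xH$ and the difference quotients of $H$ in $\tau$ are equi-Lipschitz in $x$. It is thus enough to prove \eqref{der} for each fixed $x$ and a.e.\ $\tau$. The first identity is then clear.

For the second, let $\tau_1<\tau_2$ and $t_i:=T(\tau_i)$. The two bounds in \eqref{sandwich} agree unless $T(\tau)$ lies in a certain countable set, and $T'=0$ a.e.\ on the preimage of that set. Hence
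\[\int_{\tau_1}^{\tau_2}T'H\,d\tau=\int_{t_1}^{t_2}\rho*\chi_{\{u\le t\}}\,dt=\rho*\big(t_2-\med(t_1,u,t_2)\big).\]
We differentiate in $x$. Since $\nabla u=0$ a.e.\ on $\{u=t_i\}$, we get
\[\int_{\tau_1}^{\tau_2}T'\nabla_xH\,d\tau=-\rho*\big(\nabla u\,\chi_{\{t_1<u<t_2\}}\big)=-\int_{\tau_1}^{\tau_2}\rho*(\nabla u\,\mu_\tau)\,d\tau,\]
which proves \eqref{der}.

\smallskip
{\em iii) An auxiliary Lagrangian.} Choose $\bar\tau>0$ such that $H(\cdot,-\bar\tau)<c/2$ on $\R^N$ and $H(\cdot,\bar\tau)>c$ on $\Ob+B_r$. Fix $K>\max(K_0,|T(\bar\tau)|,|T(-\bar\tau)|)$, let $\nu,S^1$ be given by (B$^{\rm co}$) for $K$, and put
\[I:=\,]-K,K[,\qquad M:=\sup_{S^1}G+\max_{\Ob\times S^1}\ell_1.\]
For a regular set $J'\supset J$ and $\delta>0$ let $\mathcal B:=\Omega^*\cap\{ju\notin J'\}$ and
\[a(\tau):=\delta+\frac{\|\rho\|_\infty}{\nu}\int_{\mathcal B}(1+|\nabla u|)\,d\mu_\tau.\]
By \eqref{dis} the function $a$ is bounded, and we can fix $J'$ and $\delta$ so that
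\begin{equation}\label{asmall}
\int_{-\bar\tau}^{\bar\tau}a\,d\tau\le\min(c/4,\ \eta/M).
\end{equation}
Let $\ell_0$ be the minimum of the following four functions, each extended by $+\infty$: the function $0$ on $J$, the function $G$ on $J'$, and the constants $\sup_{S^i}G$ on $S^i$ for $i=0,1$. Then $\ell:=\ell_0+\ell_1$ has the form \eqref{ell}, with $\mathcal K=J'\cup S^0\cup S^1$, and
\begin{equation}\label{l0}
\ell_0\ge G\text{ outside }J,\qquad\ell_0=G\text{ on }J'\setminus J,\qquad\ell_0=0\text{ on }J.
\end{equation}
Moreover $\ell^{**}\le M$ on $\Ob\times I\times B_{2\nu}$, and $\ell^{**}\le M_0$ on $\Ob\times[-K_0,K_0]\times B_{2\nu_0}$. Let $Z$ and $\bar\ell$ be as in Lemma~\ref{lem:relax}.

\smallskip
{\em iv) The functions $v_s$.} The function
\[\widetilde H(x,\tau):=\max_{|z|\le r}H(x+z,\tau)+\int_{-\bar\tau}^\tau a\,d\sigma\]
is Lipschitz, and $\widetilde H(x,\tau)-\delta\tau$ is nondecreasing in $\tau$. For $s\in\,]c/2,c[$ and $x\in\Ob+B_r$ there is therefore a unique $q_s(x)\in\,]-\bar\tau,\bar\tau[$ with $\widetilde H(x,q_s(x))=s$, and it is Lipschitz in $(x,s)$. We set $v_s:=T\circ q_s$. This is a Lipschitz function with values in $I$. It satisfies
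\begin{equation}\label{below}
v_s(x)\le\varphi(b)+\lambda\eps\qquad\text{whenever }b\in\partial\Omega,\ |x-b|\le r.
\end{equation}
Indeed, otherwise $u=\varphi<v_s(x)$ on $B_\eps(b)\setminus\Omega$. Then \eqref{sandwich} and \eqref{density} would give $s\ge H(b,q_s(x))\ge c$.

In Case A we put $O_s:=\Omega$. In Case B we put
\[O_s:=(\Omega\setminus\Sigma)\cup\{x\in\Omega:|v_s(x)-\varphi(x)|>\lambda(r+\eps)\}.\]
In both cases $O_s$ is open and
\begin{equation}\label{inside}
B_{r+\eps}(x)\cap\{u=v_s(x)\}\subset\Omega^*\qquad\forall x\in O_s.
\end{equation}

\smallskip
{\em v) The gradient of $v_s$.} The map $(x,s)\mapsto(x,q_s(x))$ has a Lipschitz inverse, so preimages of null sets are null. For a.e.\ $(x,s)$ with $x\in O_s$, the point $\tau:=q_s(x)$ therefore has the following properties:
\begin{itemize}
\item $\widetilde H$ is differentiable at $(x,\tau)$, and $T$ is differentiable at $\tau$;
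\item $\tau$ is a Lebesgue point of $a$, and \eqref{der} holds;
\item if $T(\tau)\in Z$, then $\nabla u=0$ $\mu_\tau$-a.e.\ (by \eqref{null} and \eqref{dis}).
\end{itemize}
Fix such a pair and let $t:=T(\tau)=v_s(x)$. Let $z$ realize the maximum in $\widetilde H(x,\tau)$, and put $\pi:=\rho(x+z-\cdot)\mu_\tau$. By \eqref{inside}, $\pi$ is concentrated on $\Omega^*\cap B_{r+\eps}(x)\cap\{u=t\}$.

The function $(x',\tau')\mapsto H(x'+z,\tau')+\int_{-\bar\tau}^{\tau'}a$ touches $\widetilde H$ from below at $(x,\tau)$, so the two functions have the same partial derivatives there. Let $\Theta:=\partial_\tau\widetilde H(x,\tau)$. From \eqref{der} and $\widetilde H(\cdot,q_s)=s$ we obtain
\[\Theta=\pi(\Omega^*)+a(\tau),\qquad\Theta\,\nabla v_s(x)=-T'(\tau)\nabla_x\widetilde H(x,\tau)=\int\nabla u\,d\pi.\]
By the definition of $a$, we have $\pi(\mathcal B)\le a(\tau)$ and
\[\int_{\mathcal B}\nabla u\,d\pi=(\pi(\mathcal B)+a(\tau))\,\zeta\qquad\text{for some }\zeta\in B_\nu.\]
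Thus $\nabla v_s(x)$ is the convex combination
\begin{equation}\label{bary}
\nabla v_s(x)=\frac1\Theta\int_{\Omega^*\setminus\mathcal B}\nabla u\,d\pi+\frac{\pi(\mathcal B)+a(\tau)}\Theta\,\zeta.
\end{equation}
The vectors in the integral belong to $\mathcal K_t$, and $\zeta\in\mathcal U_t$ has positive weight. Hence $\nabla v_s(x)\in\mathcal U_t$. Moreover
\begin{equation}\label{jensen}
\Theta\,\bar\ell[v_s](x)\le\int_{\Omega^*\setminus\mathcal B}\ell(x,ju(y))\,d\pi(y)+2Ma(\tau).
\end{equation}
If $t\notin Z$, this is Jensen's inequality for $\ell^{**}(x,t,\cdot)$. If $t\in Z$, all the vectors in \eqref{bary} vanish, and $\min(\ell(x,t,0),M)$ is at most any convex combination of $\ell(x,t,0)$ and $M$.

\smallskip
{\em vi) Choice of $s$.} Let $e:=G[u]\chi_{\{ju\notin J\}}+k|ju-g|+\eta$. By \eqref{l0} and \eqref{eps}, the integral in \eqref{jensen} is at most
\[\|\rho\|_\infty\int_{\Omega^*\cap B_{r+\eps}(x)}e\,d\mu_\tau.\]
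For fixed $x$ we make the change of variable $s=\widetilde H(x,\tau)$, for which $ds=\Theta\,d\tau$. Using \eqref{dis} and \eqref{asmall} we find
\[\begin{aligned}
\int_{c/2}^c\int_{O_s}\bar\ell[v_s]\,dx\,ds&\le\|\rho\|_\infty\int_\Omega\int_{\Omega^*\cap B_{r+\eps}(x)}e(y)\,dy\,dx+2|\Omega|\eta\\
&\le\|\rho\|_\infty|B_{r+\eps}|\int_{\Omega^*}e\,dy+2|\Omega|\eta.
\end{aligned}\]
We can thus fix $s$ such that $v_s$ satisfies \eqref{strict} on $O:=O_s$ and
\begin{equation}\label{relaxed}
\int_O\bar\ell[v_s]\,dx\le C\,(\mathcal T(J)+\eta).
\end{equation}

\smallskip
{\em vii) Cones at the boundary.} In Case B we put $\tilde v:=v_s$. In Case A we define, for $b\in\partial\Omega$,
\[\psi_b(x):=\begin{cases}\big(v_s(x)-\varphi(b)-\nu_0|x-b|\big)^+&\text{if }|x-b|\le r,\\0&\text{otherwise.}\end{cases}\]
Since $\nu_0(r-\eps)=\lambda\eps$, \eqref{below} shows that $\psi_b(x)=0$ for $|x-b|\ge r-\eps$. The functions $\psi_b$ are therefore equi-Lipschitz, and they depend continuously on $b$. The function
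\[\tilde v:=v_s-\max_{b\in\partial\Omega}\psi_b\]
is Lipschitz, and $\tilde v\le\varphi$ on $\partial\Omega$.

If $\tilde v(x)<v_s(x)$, a cone $\varphi(b)+\nu_0|\cdot-b|$ with $|x-b|<r$ touches $\tilde v$ from above at $x$. Hence $|\tilde v(x)|\le K_0$. Also, the set $\Omega\cap\{\tilde v<v_s\}$ is contained in $\Sigma$, and $|\nabla\tilde v|=\nu_0$ a.e.\ on it. Almost everywhere on this set we thus have $\tilde v\notin Z$, $\nabla\tilde v\in\mathcal U_{\tilde v}$ and $\bar\ell[\tilde v]\le M_0$. By \eqref{eps}, $\tilde v$ satisfies \eqref{strict} and \eqref{relaxed}, with $C+1$ in place of $C$.

Suppose that $u\in C(\Ob)$. By \eqref{sandwich} and \eqref{asmall}, $v_s(x)$ lies between the minimum and the maximum of $u$ on $B_{r+\eps}(x)$. The same is true of $\tilde v(x)$, because $\varphi(b)=u(b)$. Hence $\|\tilde v-u\|_\infty\le\eta$.

\smallskip
{\em viii) Conclusion.} Apply Lemma~\ref{lem:relax} to $\tilde v$ on $O$, and call $v$ the resulting function. By \eqref{l0}, the left-hand side of \eqref{key} is at most
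\[\int_O\ell[v]\,dx+k\int_O|ju-g|\,dx\le C\,(\mathcal T(J)+\eta).\]
We have $v=\tilde v$ on $\Ob\setminus O$ and $\|v-\tilde v\|_\infty\le\eta$. The remaining assertions follow from Step {\em vii)} in Case A. In Case B they follow from \eqref{eps}, \eqref{below} and the definition of $O_s$.
\end{proof}

The constant $C$ in \eqref{key} may be large. This is harmless, because it multiplies only the part of the energy that lies outside $J$.

\begin{corollary}\label{cor:seq}
Let $\Delta[v]:=|jv-ju|^p+|L[v]-L[u]|$. There are numbers $\eta_h\to0$, functions $v_h\in\Lip(\Ob)$ and open sets $O_h\subset\Omega$ such that
\[\int_{O_h}\Delta[v_h]\,dx\to0,\]
and $v_h,O_h,\eta_h$ have the properties listed after \eqref{key}.
\end{corollary}
\begin{proof}
Fix $\eta>0$ and a regular set $J$ with $\mathcal T(J)\le\eta$. Let $v^k,O^k$ be given by Proposition~\ref{prop} for $k=1,2,\dots$ Along a subsequence, $\chi_{O^k}|jv^k-ju|\to0$ a.e. By the Basic Assumptions, $\Delta[v]\le C'(G[v]+G[u])$ for some constant $C'$.

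The set $J$ is closed and $L$ is continuous on $\Ob\times J$. Hence $\Delta[v^k]\chi_{O^k\cap\{jv^k\in J\}}\to0$ a.e. These functions are dominated by $C'(\sup_JG+G[u])$, so their integrals tend to $0$.

Since $G\ge1$, \eqref{key} shows that $O^k\cap\{jv^k\notin J\}$ has measure at most $2C\eta$. Along the subsequence we get
\[\limsup_k\int_{O^k}\Delta[v^k]\,dx\le C'\Big(2C\eta+\sup_{E\subset\Omega,\ |E|\le2C\eta}\int_EG[u]\,dx\Big).\]
The right-hand side tends to $0$ with $\eta$, and a diagonal choice completes the proof.
\end{proof}

\subsection{Proof of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Claim 1.} Corollary~\ref{cor:seq} in Case A gives the sequence $(u_h^-)_h$. The hypotheses are unchanged if $u$, $\varphi$, $L(x,t,\xi)$ are replaced by $-u$, $-\varphi$, $L(x,-t,-\xi)$. This gives $(u_h^+)_h$.

{\em Claim 2.} If there is no gap at $u$, the approximating functions eventually have finite energy, so (L$_\varphi$) holds. Conversely, let $w$ be as in (L$_\varphi$) and put
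\begin{equation}\label{median}
u_h:=\med(u_h^-,w,u_h^+).
\end{equation}
On $\partial\Omega$ we have $u_h^-\le w\le u_h^+$, so $u_h\in\Lip_\varphi$. By Lemma~\ref{lem:lattice}, $u_h$ converges in energy to $\med(u,w,u)=u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Only the sufficiency of (L$_\varphi$) has to be proved. After extending $w$ to a Lipschitz function on $\R^N$, we may assume that $\varphi=w$. Write $\Dom\Lambda=\R\times D$.

Suppose first that $D$ lies in an affine hyperplane, with normal $n$. Then $u-w\in W^{1,p}_0(\Omega)$ has zero derivative in the direction $n$. Hence $u=w$, and there is nothing to prove.

Otherwise $D$ contains $N+1$ affinely independent points. Let $\xi_*$ be their barycentre. We subtract $\xi_*\cdot x$ from all functions and replace $L$ by $L(x,\xi+\xi_*)$. The Basic Assumptions are preserved, and (B$^{\rm co}$) now holds. Let $v_h,O_h,\eta_h$ be given by Corollary~\ref{cor:seq} in Case B, and set
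\[u_h^-:=\med(v_h-\eta_h,\ w,\ v_h+\eta_h),\qquad E_h:=\{x\in\Omega:|v_h-w|\le\eta_h\}.\]
On $\partial\Omega$ we have $v_h-\eta_h\le w$, hence $u_h^-\le\varphi$.

The set $\Omega\setminus E_h$ is contained in $O_h$. On it, $\nabla u_h^-=\nabla v_h$ a.e.\ and $|u_h^--v_h|=\eta_h$. Since $L$ does not depend on $t$, it follows that $\int_{\Omega\setminus E_h}\Delta[u_h^-]\to0$.

On $E_h$ we have $u_h^-=w$, so $\Delta[u_h^-]=\Delta[w]$ a.e. This function is integrable and vanishes a.e.\ on $\{u=w\}$. Also $|E_h\cap\{u\ne w\}|\to0$, because $v_h\to u$ in measure. Thus $\int_{E_h}\Delta[u_h^-]\to0$, and $u_h^-\to u$ in energy.

By symmetry there are Lipschitz functions $u_h^+\to u$ in energy with $u_h^+\ge\varphi$ on $\partial\Omega$. We conclude by \eqref{median}, as before.
\end{proof}

\end{document}
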